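\documentclass[11pt]{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Ent}{{\rm H}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\rand}{C_{\rm rand}}
\newcommand{\x}{\mathbf x}
\newcommand{\hb}{\bar h}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A nearly quadratic improvement of the Gilbert-Varshamov bound for binary linear codes of small relative distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Gilbert-Varshamov bound there is a binary code of length $n$ and minimum distance greater than $w$ with at least $2^n/V(n,w)$ codewords, where $V(n,w)=\sum_{i\leq w}\binom ni$. For $w$ proportional to $n$, the best published improvements, linear or not, multiply this number by a factor of order $n$. We prove that for every $\epsilon>0$ there is a $\delta_0>0$ such that, for every fixed $0<\delta\leq\delta_0$, all large $n$ and $w=\lfloor\delta n\rfloor$, there is such a code which is linear and has at least
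$$n^{2-\epsilon}\frac{2^n}{V(n,w)}$$
codewords. Our $\delta_0$ is doubly exponentially small in $1/\epsilon$. The codes are invariant under a non-abelian $3$-group whose order and whose number of orbits on the coordinates are both at least $n^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

Let $V(n,w)=\sum_{i=0}^w\binom ni$. The bound of Gilbert \cite{gil} and Varshamov \cite{var} provides a binary code $C$ of length $n$ and minimum distance greater than $w$, which may be taken linear, such that
\begin{equation}\label{eq:GV}
|C|\geq\frac{2^n}{V(n,w)}.
\end{equation}
When $w/n$ is a constant less than $1/2$, progress on \eqref{eq:GV} has been slow. Jiang and Vardy \cite{jv} gained a factor of order $n$ with non-linear codes, by finding large independent sets in locally sparse graphs; see also \cite{vw}. Gaborit and Z\'emor \cite{gz} gained the same factor with linear codes of rate $1/2$ and special lengths. For linear codes of any rate and length, a factor of order $\sqrt n$ was obtained in \cite{hhlt,yz1}, and a factor of order $n$ very recently by Yuan and Zhu \cite{yz2} and by Saglam \cite{sag}. We know of no published bound that goes further. The parallel problem for Euclidean lattices is more advanced: Klartag \cite{kla} improved the Minkowski-Hlawka bound by a factor of order $n^2$, and his method has since been combined with cyclotomic symmetries \cite{agz}. It relies on continuous deformations of an ellipsoid, which have no evident counterpart in Hamming space.

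In this paper we improve \eqref{eq:GV} by a factor $n^{2-\epsilon}$, with {\bf linear} codes of every large length, provided the relative distance is a constant smaller than some $\delta_0(\epsilon)$. The result also covers relative distances that tend to zero more slowly than a small power of $n$. The precise statement is Theorem~\ref{th:main}.

Random codes with a prescribed automorphism group go back to the work of Chen, Peterson and Weldon \cite{cpw} and of Kasami \cite{kas} on double circulant codes. Other groups were studied in \cite{bm,fl}. The observation of Gaborit and Z\'emor, which is our starting point, is that the low-weight words of such a code come in orbits and that the union bound has to count each orbit only once. In all these works the group acts freely on the coordinates. We add a large number of short orbits. They supply many invariant parity checks, and a single well-chosen one then removes many orbits of low-weight words at once. The difficulty is that short orbits tend to create low-weight words of a degenerate kind, and it is to prevent this that we use a group which is very far from abelian.

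\medskip

Section~\ref{sec:overview} presents the method. We state the result in section~\ref{sec:statement}, define the random code in section~\ref{sec:code}, and compute in section~\ref{sec:prob} the probability that it contains a given word. Section~\ref{sec:full} disposes of the non-degenerate words. Section~\ref{sec:degenerate} deals with the others. After an informal preview, section~\ref{sec:reducing} chooses the group and derives the theorem from a proposition on the number of low-weight words attached to an ideal of the group algebra. Sections~\ref{sec:entropy} and~\ref{sec:proof} prove this proposition. Section~\ref{sec:comments} discusses the limits of the method.

\section{Overview of the method, the non-degenerate words}\label{sec:overview}

\subsection{Two linear improvements and their product}\label{sec:statement}

Throughout, $\log$ is the binary logarithm and $h$ is the binary entropy function. We put $\delta=w/n$ and $\hb=h(\delta)$. A word is {\em light} if it is nonzero and has weight at most $w$.

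A code defined by $r$ random parity checks has on average fewer than $V(n,w)2^{-r}$ light words. Asking for this number to be less than $1$ gives \eqref{eq:GV} up to a factor $2$. There are two ways of tolerating a larger number. If the code is invariant under a group of order $g$ that acts freely on most light words, one can tolerate about $g$ of them \cite{gz}. Without any symmetry, one can tolerate a small multiple of $n$, because sums of light words are rarely light \cite{yz2,sag}. We shall use the second idea in the following form: linearly independent words can all be removed by one more parity check.

To multiply the two gains, this last check has to be invariant under the group. An invariant check is a sum of parities of orbits of coordinates. If the action is free there are only $n/g$ such orbits, and the product of the two gains is again $n$. With an action that is not free we shall prove:

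\begin{theorem}\label{th:main}
For every $0<\epsilon\leq1$ there are positive constants $\delta_0$, $c$ and $n_0$ such that, for all integers $n\geq n_0$ and $w$ with $n^{1-c}\leq w\leq\delta_0n$, there is a binary linear code $C$ of length $n$ and minimum distance greater than $w$ with
$$|C|\geq n^{2-\epsilon}\frac{2^n}{V(n,w)}.$$
One can take $\delta_0$ with $\log\log(1/\delta_0)=O(1/\epsilon)$.
\end{theorem}

In particular the gain is at least $n^{2-o(1)}$ if $w=o(n)$ and $w=n^{1-o(1)}$.

\subsection{Invariant codes with short orbits}\label{sec:code}

Let $G$ be a group of odd order $g$, let $N$ be a central subgroup of order $\nu$, and let $G_1,\ldots,G_t$ be normal subgroups of index $u$ that contain $N$. We identify the group algebra $R=\F_2[G]$ with $\F_2^G$. For a normal subgroup $K$, the element $e_K=\sum_{\gamma\in K}\gamma$ is a central idempotent, and $e_KR$ consists of the functions that are constant on the cosets of $K$.

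A word of length
$$n=\ell g+tu+f$$
is written $(\x,v)$, with $\x=(x_1,\ldots,x_{\ell+t})$. It is made up of
\begin{itemize}
\item $\ell$ {\em long blocks} $x_1,\ldots,x_\ell\in R$;
\item $t$ {\em short blocks} $x_{\ell+i}\in e_{G_i}R$, each counted as a vector of length $u$ with one coordinate for each coset of $G_i$;
\item a {\em tail} $v\in\F_2^f$.
\end{itemize}
The group $G$ permutes the coordinates by multiplying every block on the left and fixing the tail. The {\em parity vector} $\pi(\x)\in\F_2^{\ell+t}$ lists the weights of the blocks modulo $2$. It is constant on orbits of words.

A {\em random check of level $K$} is an equation
$$e_K\sum_{j=1}^{\ell+t}x_ja_j=0,$$
where the $a_j$ are independent and uniform in $R$. It amounts to at most $g/|K|$ binary equations. We define $\rand$ by $m$ checks of level $\{1\}$, $m_0$ checks of level $N$, $m_1$ checks of level $G$, and the equation
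$$v=B\pi(\x),$$
where $B$ is a uniform binary $f\times(\ell+t)$ matrix. All these choices are independent. The code $\rand$ is linear, is invariant under $G$, and has dimension at least $n-r$, where
\begin{equation}\label{eq:r}
r=mg+m_0g/\nu+m_1+f.
\end{equation}

\subsection{The probability that a word belongs to $\rand$}\label{sec:prob}

From now on {\em ideal} means right ideal of $R$. An ideal is a code of length $g$ on whose coordinates $G$ acts transitively by right translations. The {\em type} of $(\x,v)$ is the ideal $\sum_jx_jR$, and a word is {\em degenerate} if its type is not $R$. To an ideal $U$ we attach the numbers
$$D=\dim U,\qquad\theta=D/g,\qquad D_0=\dim e_NU,\qquad\iota=\dim e_GU\in\{0,1\}$$
and
\begin{equation}\label{eq:rU}
\begin{split}
r(U)&=mD+m_0D_0+(m_1+f)\iota\\
&=\theta r+m_0(D_0-D/\nu)+(m_1+f)(\iota-\theta).
\end{split}
\end{equation}
For a word of type $U$ we have $\iota=0$ exactly when $\pi(\x)=0$. Let $W_U$ be the space of words all of whose blocks lie in $U$ and whose tail is zero if $\iota=0$. The next lemma is the analogue of the corresponding statement of \cite{gz} for double circulant codes.

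\begin{lemma}\label{lem:prob}
Every codeword of $\rand$ of type $U$ lies in $W_U$. A given word of $W_U$ of type $U$ belongs to $\rand$ with probability $2^{-r(U)}$.
\end{lemma}

\begin{proof}
The sum $\sum x_ja_j$ is uniform in $U$, so a check of level $K$ holds with probability $2^{-\dim e_KU}$. The vector $B\pi(\x)$ is zero if $\iota=0$ and uniform if $\iota=1$.
\end{proof}

\subsection{The non-degenerate light words}\label{sec:full}

We fix the redundancy by
\begin{equation}\label{eq:choice}
\lambda=\frac{\delta f}{200},\qquad r=\left\lceil\log\frac{V(n,w)}{g\lambda}\right\rceil.
\end{equation}
Since $V(n,w)\geq2^{n\hb}/(n+1)$ and $g\lambda\leq n^2/200$, we have
\begin{equation}\label{eq:rlow}
r\geq n\hb-3\log n.
\end{equation}

\begin{proposition}\label{prop:full}
Assume \eqref{eq:choice}, $\delta\leq1/10$ and $\delta f\geq\log^2n$. With probability at least $1/2-o(1)$ as $n\to\infty$, the set of parity vectors of the non-degenerate light codewords of $\rand$ is linearly independent.
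\end{proposition}

\begin{proof}
Let $S$ be the set of vectors of $\F_2^f$ of weight between $0.9\delta f$ and $1.1\delta f$. Under the product measure of parameter $\delta$, every light word has probability at least $2^{-n\hb}$. By the Chernoff bound, at most $2^{n\hb}\cdot2e^{-\delta f/300}$ light words therefore have their tail outside $S$. By Lemma~\ref{lem:prob} and \eqref{eq:rlow}, with probability $1-o(1)$ all non-degenerate light codewords have their tail in $S$.

We need an estimate on sums, similar to \cite[Lemma 3.3]{yz1}. Let $y\in\F_2^f$ have weight at least $0.9\delta f$, and let $v$ be a random element of $S$ whose law is invariant under permutations of the coordinates. Apply Hoeffding's inequality for sampling without replacement \cite{hoe}, conditionally on $\wt(v)$. Except with probability at most $\eta=e^{-\delta f/55}$, the supports of $y$ and $v$ share at most $1.1\delta\,\wt(y)+0.1\delta f$ positions, and then $\wt(y+v)>1.1\delta f$. By induction, a sum of $j\geq2$ independent vectors with such laws lies in $S$ with probability at most $j\eta$.

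Now fix all the checks and leave only $B$ random. For $\sigma\neq0$, let $E_\sigma$ be the event that some non-degenerate light codeword has parity vector $\sigma$ and tail in $S$. It depends only on $\wt(B\sigma)$. Put $\Lambda=\sum_\sigma\P(E_\sigma)$. If $\gamma$ fixes a non-degenerate word then $(1+\gamma)R=0$, so $\gamma=1$. Each $E_\sigma$ that occurs thus accounts for at least $g$ light codewords, and the mean of $\Lambda$ over the checks is at most $V(n,w)2^{-r}/g\leq\lambda$. Hence $\Lambda\leq2\lambda$ with probability at least $1/2$. Suppose this is so.

If the $\sigma$ for which $E_\sigma$ occurs are dependent, then among them are $j\geq2$ independent vectors $\sigma_1,\ldots,\sigma_j$ such that $B\sigma_1+\cdots+B\sigma_j\in S$. For fixed linearly independent $\sigma_i$ the vectors $B\sigma_i$ are independent. Conditionally on the events $E_{\sigma_i}$ they remain independent and have permutation-invariant laws on $S$. So the probability of a dependence is at most
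$$\sum_{j\geq2}\frac{\Lambda^j}{j!}\,j\eta\leq\Lambda e^\Lambda\eta\leq\frac{\delta f}{100}\,e^{\delta f/100-\delta f/55}=o(1).\qedhere$$
\end{proof}

If $\rand$ has no degenerate light word, one more check therefore yields a code that improves on \eqref{eq:GV} by a factor of order $g\delta f$. It remains to exclude degenerate light words while keeping both $g$ and $f$ close to $n$.

\section{Codes without degenerate light words}\label{sec:degenerate}

\subsection{Preview}

This section is informal. The most dangerous types are the ideals formed by the functions that are invariant on the left under a subgroup $K$. On the long blocks, words of such a type repeat every symbol $|K|$ times, and they are subject to about $r/|K|$ checks. So they form a shorter code that lies on the Gilbert-Varshamov bound itself, and lower-order terms decide whether it contains light words.

When $K$ is small, the short blocks tip the balance in our favour. If $\iota=1$ the word has to satisfy all the $m_1$ checks of level $G$ instead of a fraction of them. If $\iota=0$ every short block has even weight, which costs about one bit per block. When $K$ is large, the short blocks tip the balance against us: only a few of them can be non-constant, and these can be filled at almost no cost in weight. The relative loss is of order $tu/(n\hb)$. We shall take $tu$ of order $\delta n$, so this loss is of order $1/\log(1/\delta)$. The checks of level $N$ make up for it whenever $K$ meets $N$, and we choose $G$ so that every large subgroup does.

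Most ideals do not come from a subgroup. Lemmas~\ref{lem:even}, \ref{lem:fibre} and~\ref{lem:stable} extend these considerations to all of them.

\subsection{Reducing the problem to counting the light words of $W_U$}\label{sec:reducing}

The group is obtained by an argument of Ol'shanskii \cite{ols}.

\begin{lemma}\label{lem:group}
For all positive integers $a$ and $s$ there is a group $G$ with a central subgroup $N\simeq\F_3^a$ such that $G/N\simeq\F_3^s$ and every abelian subgroup of $G$ has order at most $b=3^{a+1+2s/a}$.
\end{lemma}

\begin{proof}
Let $\psi:\F_3^s\times\F_3^s\to\F_3^a$ be a uniformly random alternating bilinear map, and let $j=\lfloor2s/a\rfloor+2$. The map $\psi$ vanishes on a given $j$-dimensional subspace with probability $3^{-aj(j-1)/2}<3^{-js}$, so we can choose $\psi$ to vanish on none. Give $\F_3^s\times\F_3^a$ the product $(y,z)(y',z')=(y+y',z+z'+\psi(y,y'))$. Two elements commute exactly when $\psi(y,y')=0$, so the image of an abelian subgroup in $\F_3^s$ has dimension less than $j$.
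\end{proof}

The short blocks come from a well-distributed family of subspaces.

\begin{lemma}\label{lem:subspaces}
Let $u$ be a power of $3$ with $3\leq u\leq3^s$, and let $t=M(3^s-1)$ with $M\geq u^2s$ an integer. There are subspaces $S_1,\ldots,S_t$ of $\F_3^s$, each of size $u$, with the following property. Let $Y\subset\F_3^s$ have density $\theta_0$, let $\iota=|Y\cap\{0\}|$ and let $y_i=|Y\cap S_i|$. Then
$$\Big|\frac1t\sum_i(y_i-\theta_0u)\Big|\leq|\iota-\theta_0|,\qquad\frac1t\sum_i(y_i-\theta_0u)^2\leq6u\theta_0(1-\theta_0)+|\iota-\theta_0|.$$
\end{lemma}

\begin{proof}
Identify $\F_3^s$ with a field. For a subspace $S$ and a non-trivial multiplicative character $\chi$, put $\chi(S)=\sum_{x\in S\setminus0}\chi(x)$. Let $S$ be a uniformly random subspace of size $u$. Let $p_1$ and $p_2$ be the probabilities that it contains one, respectively two, given independent vectors. Then
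$$\E|\chi(S)|^2=(p_1-p_2)(3^s-1)(1+\chi(-1))\leq2u.$$
By Hoeffding's inequality, the average of $|\chi(S)|^2$ over $M$ independent choices of $S$ exceeds $3u$ with probability at most $e^{-2M/u^2}<3^{-s}$. Fix $M$ subspaces for which this average is at most $3u$ for every non-trivial $\chi$. Let the $S_i$ be their multiples by all nonzero field elements.

Let $\vartheta=(|Y|-\iota)/(3^s-1)$. The mean of the $y_i$ is
$$\iota+(u-1)\vartheta=\theta_0u+(\iota-\vartheta)(1-u3^{-s}),$$
and $\iota-\theta_0=(\iota-\vartheta)(1-3^{-s})$. This gives the first inequality. By Parseval's formula on the multiplicative group, the variance of the $y_i$ is at most $3u\vartheta(1-\vartheta)\leq6u\theta_0(1-\theta_0)$. This gives the second.
\end{proof}

We now fix the parameters. Given $\epsilon$, put
$$a=\lceil16/\epsilon\rceil,\qquad\nu=3^a,\qquad\delta_0=2^{-C_0\nu^3},\qquad c=\frac1{4(a+12)},$$
where $C_0$ is a sufficiently large absolute constant. Let $n^{-c}\leq\delta\leq\delta_0$, with $n$ large in terms of $\epsilon$. Make the following choices in turn.
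\begin{itemize}
\item Let $s$ be the largest integer such that $3^su^4\leq n$, where $u=3^{\lceil3s/a\rceil}$. Take $G$ and $N$ from Lemma~\ref{lem:group}.
\item Let $t=M(3^s-1)$ be the least multiple of $3^s-1$ such that $tu\geq1000\delta n$. Put $\varphi=tu/n$.
\item Identify $\F_3^s$ with the group of characters of $G/N$ with values in $\F_4$. Take the $S_i$ from Lemma~\ref{lem:subspaces}, and let $G_i\leq G$ be the common kernel of the characters in $S_i$.
\item Choose $\ell$ and $f$ with $n=\ell g+tu+f$ and $t/100\leq f<t/100+g$.
\item Define $r$ by \eqref{eq:choice} and put $m_0=\lfloor\ell\hb/(4\nu)\rfloor$. Choose $m$ and $m_1$ so that \eqref{eq:r} holds and $t/5\leq m_1+f<t/5+g$.
\end{itemize}
To check that these choices are possible, put $Q=n^{1/(a+12)}$, so that $\delta\geq Q^{-1/4}$. Up to factors that depend only on $a$, we have
\begin{equation}\label{eq:sizes}
u\asymp Q^3,\quad b\asymp Q^2,\quad g\asymp\frac n{Q^{12}},\quad\ell\asymp Q^{12},\quad f\asymp t\asymp\frac{\delta n}{Q^3},\quad M\asymp\frac tg\asymp\delta Q^9.
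\end{equation}
So $M\geq u^2s$, the hypotheses of Proposition~\ref{prop:full} hold, and
\begin{equation}\label{eq:facts}
\begin{gathered}
1000\delta\leq\varphi\leq2000\delta,\qquad n\leq(1+3\varphi)\ell g\leq2\ell g,\\
f\leq0.02t,\qquad m_1+f\leq0.21t,\qquad m_0\geq\ell\hb/(8\nu).
\end{gathered}
\end{equation}
Since $u\hb\to\infty$, inequality \eqref{eq:rlow} gives
\begin{equation}\label{eq:rlong}
r-m_1-f\geq\ell g\hb,
\end{equation}
which shows that $m>0$. Finally $\hb\geq\delta\log(1/\delta)$, so the choice of $\delta_0$ gives
\begin{equation}\label{eq:small}
400\,\varphi\nu^3\leq\hb.
\end{equation}

The technical part of the proof is the following statement.

\begin{proposition}\label{prop:types}
With these parameters and $n$ large, let $U$ be an ideal with $0<D<g$. The number of words of $W_U$ of weight at most $w$ is at most
$$2^{\,r(U)-\min(D,\,g-D)\log^2n}.$$
\end{proposition}

To deduce the theorem we only need to count ideals.

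\begin{lemma}\label{lem:count}
There are at most $(4g)^{\min(D,g-D)}$ ideals of dimension $D$.
\end{lemma}

\begin{proof}
Since $g$ is odd, every ideal is a direct sum of minimal ideals, and these fall into at most $g$ isomorphism classes. A module homomorphism into $R$ is determined by its composition with one coordinate form, so there are at most $g2^j$ minimal ideals of dimension $j$. Summing over the at most $2^D$ ways of writing $D$ as an ordered sum of positive integers gives the bound $(4g)^D$. The dual code of an ideal is an ideal, which gives the bound $(4g)^{g-D}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
A nonzero codeword has a nonzero type. By Lemma~\ref{lem:prob}, Proposition~\ref{prop:types} and Lemma~\ref{lem:count}, the expected number of degenerate light codewords of $\rand$ is at most $2\sum_{j\geq1}(4g2^{-\log^2n})^j=o(1)$. By Proposition~\ref{prop:full}, there is therefore a choice of $\rand$ for which the parity vectors of all light codewords form a linearly independent set. Take a linear form $\rho$ equal to $1$ on this set. The subcode $C$ defined by $\rho(\pi(\x))=0$ has no light word, and
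$$|C|\geq2^{n-r-1}\geq\frac{g\lambda}4\cdot\frac{2^n}{V(n,w)}.$$
By \eqref{eq:sizes} we have $g\lambda\asymp\delta^2n^2/Q^{15}$. Hence $g\lambda/4\geq n^2/Q^{16}\geq n^{2-\epsilon}$ for large $n$.
\end{proof}

\subsection{The entropy of a sparse random codeword}\label{sec:entropy}

We write $\Ent$ for Shannon entropy. A random binary vector has {\em density} $\alpha$ if each of its coordinates equals $1$ with probability $\alpha$. In this section ``$\alpha$ is small'' means that $\alpha$ is positive and less than a suitable absolute constant.

For a linear code $I$, let $c_e\in I^*$ be the coordinate form at position $e$. For a set $A$ of positions, let $\langle A\rangle$ be the span of the $c_e$ with $e\in A$, and let $\rk A=\dim\langle A\rangle$. Call $I$ {\em transitive} if its automorphism group is transitive on the positions. The first lemma is the classical information set argument for such codes; see \cite{bm,fl}.

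\begin{lemma}\label{lem:basic}
Let $I$ be a transitive code of length $q$, dimension $y\geq1$ and minimum distance $d$.
\begin{enumerate}
\item[(a)] For every subspace $T$ of $I^*$, the proportion of positions $e$ with $c_e\in T$ is at most $(\dim T)/y$. In particular $dy\geq q$.
\item[(b)] A random codeword of density $\alpha$ has entropy at most $yh(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An information set contains at most $\dim T$ positions with $c_e\in T$. Averaging over its images under the automorphism group gives the first claim. The second follows by taking for $T$ the annihilator of a word of weight $d$. Part (b) holds because a codeword is determined by its values on an information set.
\end{proof}

Repetition codes give equality in (b). We need three improvements for other codes. The first two rest on the following computation.

\begin{lemma}\label{lem:sparse}
Let $Z\in\F_2^q$ be a random vector of density $\alpha\leq1/2$.
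\begin{enumerate}
\item[(a)] If $I\subset\F_2^q$ is a nonzero linear code of minimum distance $d$, the entropy of $Z$ given its coset satisfies
$$\Ent(Z\mid Z+I)\leq\min\Big\{h(\alpha)\dim I,\ \frac qd\,h(\alpha)+q\alpha\log(2q)\Big\}.$$
\item[(b)] Let $\alpha$ be small and let $P$ be the parity of $\wt(Z)$. If $q\geq3$ then $\Ent(Z\mid P)\leq(q-1)h(\alpha)-h(\alpha)/4$. If $q\geq1/\alpha$ then $\Ent(Z\mid P)\leq(q-1)h(\alpha)-1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first bound, use an information set of $I$. For the second, the event $Z\in I\setminus0$ has probability at most $q\alpha/d$, so its indicator has entropy at most $(q/d)h(\alpha)$ by concavity. This indicator and the coset of $Z$ together tell us whether $Z=0$. Since $\sum_{z\neq0}(2q)^{-\wt(z)}<1$, the entropy that remains is at most $\E\,\wt(Z)\log(2q)=q\alpha\log(2q)$.

(b) If $3\leq q\leq\alpha^{-1/12}/2$, apply (a) to the even-weight code. It gives the bound $(q/2+q/12)h(\alpha)\leq(q-5/4)h(\alpha)$.

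For larger $q$, note that $qh(\alpha)-\Ent(Z)$ is the relative entropy of the law of $Z$ with respect to the product measure of parameter $\alpha$. It is at least the relative entropy of the law of $P$ with respect to the Bernoulli law of parameter $\tau=(1-(1-2\alpha)^q)/2\leq1/2$. Adding $\Ent(P)$, we obtain
$$qh(\alpha)-\Ent(Z\mid P)\geq\P(P=1)\log\frac1\tau+\P(P=0)\log\frac1{1-\tau}\geq\log\frac1{1-\tau}.$$
The last quantity is at least $\alpha^{11/12}/4\geq2h(\alpha)$ if $q\geq\alpha^{-1/12}/2$, and it is at least $0.8$ if $q\geq1/\alpha$.
\end{proof}

\begin{lemma}\label{lem:even}
Let $\alpha$ be small. Let $I$ be a transitive code of odd length and dimension $y>\alpha^{-3}$, all of whose words have even weight. Every random codeword $X$ of density $\alpha$ satisfies $\Ent(X)\leq yh(\alpha)-1/2$.
\end{lemma}

\begin{proof}
It is enough to find a set $T$ of positions with $\Ent(X_T)\leq h(\alpha)\,\rk T-1/2$, because $y-\rk T$ further coordinates determine $X$.

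A finite family of vectors over $\F_2$ with sum zero splits into {\em circuits}, that is, minimal nonempty subfamilies with sum zero. If the family has odd size and no zero member, one of these circuits has odd size at least $3$. This applies to the family of all the $c_e$, and gives an odd circuit $\Gamma$. If $|\Gamma|\geq1/\alpha$, take $T=\Gamma$ and use Lemma~\ref{lem:sparse}(b).

Otherwise we build $T$ in $\lceil2/h(\alpha)\rceil\leq1/\alpha$ steps, starting from the empty set and adding at most $|\Gamma|$ positions at each step. Thus $|T|\,|\Gamma|\leq\alpha^{-3}<y$ throughout. By Lemma~\ref{lem:basic}(a) and averaging, some image of $\Gamma$ under an automorphism has no coordinate form in $\langle T\rangle$. Modulo $\langle T\rangle$, this image contains a circuit $\Gamma'$ of size at least $3$. Add $\Gamma'$ to $T$. The rank increases by $|\Gamma'|-1$. The parity of $X_{\Gamma'}$ is a function of $X_T$, so by Lemma~\ref{lem:sparse}(b) the entropy increases by at most $(|\Gamma'|-1)h(\alpha)-h(\alpha)/4$. After all the steps we have saved at least $1/2$.
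\end{proof}

For an ideal $U$ and $z\in N$, let $U^z$ denote the kernel of $1+z$ on $U$.

\begin{lemma}\label{lem:fibre}
For every ideal $U$ there is an integer $D_1\geq\max(D_0,D/\nu)$ such that:
\begin{enumerate}
\item[(a)] $\dim U^z\leq\nu D_1/3$ for every $z\in N\setminus\{1\}$;
\item[(b)] if $X\in U$ is random of density $\alpha$ and $\log(1/\alpha)\geq2\nu^2\log(2\nu)$, then
$$\Ent(X)\leq\Big(D-\frac{D_1-D_0}{2\nu}\Big)h(\alpha).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Order the cosets of $N$. Take the words of $U$ that vanish on the first $j-1$ cosets, and let $I_j$ be their restriction to the $j$-th. It is a code of length $\nu$, invariant under the regular action of $N$. Since $\nu$ is odd, $U\simeq\bigoplus_jI_j$ as an $N$-module. Let $D_1$ be the number of nonzero $I_j$. Then $D\leq\nu D_1$, part (a) holds, and $D_0$ is the number of $I_j$ that contain the all-one word.

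Let $Z_j$ be the restriction of $X$ to the $j$-th coset. The coset $Z_j+I_j$ is determined by $Z_1,\ldots,Z_{j-1}$, so $\Ent(X)\leq\sum_j\Ent(Z_j\mid Z_j+I_j)$. Each term is at most $h(\alpha)\dim I_j$.

Consider one of the $D_1-D_0$ nonzero codes $I_j$ that do not contain the all-one word. All its words have even weight, because the translates of a word of odd weight add up to the all-one word. So its minimum distance $d$ is even, and Lemma~\ref{lem:basic}(a) improves to $d\dim I_j\geq\nu+1$. Hence $\nu/d\leq\dim I_j-1/\nu$. By Lemma~\ref{lem:sparse}(a) and the condition on $\alpha$, the corresponding term is at most $(\dim I_j-1/(2\nu))h(\alpha)$.
\end{proof}

The third improvement is the one that uses the structure of $G$. We first show that a random set of positions determines the words of a small ideal faster than it would determine those of a repetition code. As in \cite{tz,kkm}, we study erasures through the Margulis-Russo formula. Write $U_A$ for the space of words of $U$ that vanish on $A$. A {\em $p$-random} set contains each element of $G$ independently with probability $p$.

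\begin{lemma}\label{lem:contract}
Let $U$ be a nonzero ideal such that
\begin{equation}\label{eq:hyp}
\theta\leq\frac1{16b}\qquad\text{and}\qquad\dim U^z\leq0.4D\quad\text{for all }z\in N\setminus\{1\}.
\end{equation}
Put $\beta=10^{-4}$ and $\kappa=1-\beta+\beta^2/8$, and let $A$ be $\beta\theta$-random. Then every subspace $W$ of $U$ satisfies $\E\dim(W\cap U_A)\leq\kappa\dim W$.
\end{lemma}

\begin{proof}
The function $\Phi(W)=\E\dim(W\cap U_A)-\kappa\dim W$ satisfies
$$\Phi(W+W')+\Phi(W\cap W')\geq\Phi(W)+\Phi(W').$$
So the sum of all its maximizers is a maximizer. As $\Phi$ is invariant under right translations, this sum is an ideal. We may therefore assume that $W$ is an ideal, of dimension $D'\geq1$. Coordinate forms and ranks now refer to $W$.

Let $A$ be $p$-random, with $p$ variable. The probability $\mu(p)=\P(c_e\in\langle A\rangle)$ does not depend on $e$. Lemma~\ref{lem:basic}(a) and differentiation give
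\begin{equation}\label{eq:rank}
\mu(p)\leq\frac{\E\,\rk A}{D'}\leq\frac{pg}{D'},\qquad\frac{d}{dp}\E\,\rk A=\sum_e\P\big(c_e\notin\langle A\setminus e\rangle\big)\geq g(1-\mu(p)).
\end{equation}
It follows that $\E\dim W_A=D'-\E\,\rk A\leq D'\exp(-pg/D')$. If $D'\leq0.8D$ this proves the lemma, since $\exp(-1.25\beta)\leq\kappa$. Assume from now on that $D'>0.8D$.

For $\gamma\in G$ let $\rho(\gamma)=\dim(1+\gamma)W$. We have $\rho(\gamma^{-1})=\rho(\gamma)$. The identity $1+\gamma\gamma'=(1+\gamma)+\gamma(1+\gamma')$ gives $\rho(\gamma\gamma')\leq\rho(\gamma)+\rho(\gamma')$. Let
$$K=\{\gamma\in G:\rho(\gamma)<0.1D\}.$$
The commutator $z$ of two elements of $K$ lies in $N$ and has $\rho(z)<0.4D$. If $z\neq1$, then \eqref{eq:hyp} gives $\rho(z)\geq D'-0.4D>0.4D$. So the elements of $K$ commute, and $|K|\leq b$.

Fix $e$, and let $F(A)$ be the indicator of the increasing event $c_e\in\langle A\rangle$. The influence $I_\gamma$ of the position $e'=\gamma^{-1}e$ is the probability that $F(A\cup e')\neq F(A\setminus e')$. When this happens, $c_e+c_{e'}\in\langle A\rangle$. As $e$ varies, the forms $c_e+c_{\gamma^{-1}e}$ are the coordinate forms of the ideal $(1+\gamma)W$, pulled back to $W$. Each of them lies in $\langle A\rangle$ with the same probability. By Lemma~\ref{lem:basic}(a),
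$$I_\gamma\leq\frac{pg}{\rho(\gamma)}\leq\frac{10p}\theta\qquad\text{for }\gamma\notin K.$$

We use the following standard identities for the $p$-biased Fourier coefficients of an increasing function with values in $\{0,1\}$ \cite[\S8.4]{odo}:
$$\mu'=\sum_\gamma I_\gamma,\qquad\sum_S|S|\hat F(S)^2=p(1-p)\sum_\gamma I_\gamma,\qquad\sum_{|S|=1}\hat F(S)^2=p(1-p)\sum_\gamma I_\gamma^2.$$
The last two sums together are at least $2\sum_{S\neq\emptyset}\hat F(S)^2=2\mu(1-\mu)$. For $p\leq p_0=\theta/100$ we have $\mu\leq1/80$ by \eqref{eq:rank}, and $I_\gamma\leq0.1$ outside $K$. So $2\mu(1-\mu)\leq p(1.1\mu'+b)$, which implies
$$p\mu'\geq\tfrac32\mu-bp,\qquad\text{that is,}\qquad(\mu p^{-3/2})'\geq-bp^{-3/2}.$$
Integrate from $p$ to $p_0$ and use $\mu(p_0)\leq1.25p_0/\theta$. For $p\leq\beta\theta$ we obtain
$$\mu(p)\leq1.25\,\frac p\theta\Big(\frac p{p_0}\Big)^{1/2}+2bp\leq\frac p{4\theta}.$$
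Integrating \eqref{eq:rank} up to $p=\beta\theta$ now gives $\E\,\rk A\geq D(\beta-\beta^2/8)\geq(1-\kappa)D'$, as required.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $U$ be a nonzero ideal satisfying \eqref{eq:hyp}, and let $X\in U$ be random of small density $\alpha$. Then $\Ent(X)\leq(1-10^{-5})Dh(\alpha)$.
\end{lemma}

\begin{proof}
We reveal a random set of zeros of $X$. Let $p=\beta\theta$ and $J=\lceil\ln(1/\alpha)/\ln(1/\kappa)\rceil$. Let $A_1,\ldots,A_J$ be $p$-random sets, independent of each other and of $X$. Put $T_j=(A_1\cup\cdots\cup A_j)\setminus\supp X$. Then
$$\dim U_{T_{j+1}}\leq\dim(U_{T_j}\cap U_{A_{j+1}})+|A_{j+1}\cap\supp X|,$$
so Lemma~\ref{lem:contract} gives $\E\dim U_{T_{j+1}}\leq\kappa\,\E\dim U_{T_j}+\alpha\beta D$. Since $X\in U_{T_J}$,
$$\Ent(X\mid T_J)\leq\E\dim U_{T_J}\leq\kappa^JD+\frac{\alpha\beta D}{1-\kappa}\leq3\alpha D.$$
Given $X$, the law of $T_J$ has relative entropy $\wt(X)\,J\log\frac1{1-p}$ with respect to the law of $A_1\cup\cdots\cup A_J$. The mutual information of $X$ and $T_J$ is at most the mean of this quantity. Using $\ln(1/\kappa)\geq\beta(1+\beta/4)$ and $p\leq\beta/16$, we bound this mean by
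$$\alpha gJ\log\frac1{1-p}\leq\alpha D\Big(\frac{\log(1/\alpha)}{(1+\beta/4)(1-\beta/16)}+1\Big).$$
Altogether $\Ent(X)\leq\alpha D\big((1-\beta/8)\log(1/\alpha)+4\big)$. Since $\beta/8>10^{-5}$, the lemma follows for small $\alpha$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:types}}\label{sec:proof}

Let $X$ be uniform among the words of $W_U$ of weight at most $w$, and let $X_1,\ldots,X_{\ell+t}$ be its blocks. We have to show that
\begin{equation}\label{eq:goal}
\Ent(X)-r(U)\leq-\min(D,g-D)\log^2n.
\end{equation}
The law of $X$ is invariant under right translation of any one block and under permutations of the long blocks. So the long blocks all have the same law, of some density $\alpha$, and the $i$-th short block has some density $\alpha_i$. By \eqref{eq:facts},
\begin{equation}\label{eq:alpha}
\alpha\leq(1+3\varphi)\delta,\qquad h(\alpha)\leq(1+3\varphi)\hb.
\end{equation}

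Over $\F_4$, the ideal $e_NU$ is spanned by a set $Y$ of $D_0$ characters of $G/N$. This set contains the trivial character exactly when $\iota=1$, and it has density $\theta_0=\nu D_0/g\leq\nu\theta$. The $i$-th short block lies in $e_{G_i}U$, which is a transitive code of length $u$ and dimension $y_i=|Y\cap S_i|$. So Lemma~\ref{lem:subspaces} applies to the $y_i$.

The contribution of the long blocks and of the checks of level $N$ is measured by
$$E_0=\ell\,\Ent(X_1)-m_0(D_0-D/\nu).$$
If $\alpha\geq0.8\delta$ then $h(\alpha)\geq0.8\hb$. Lemma~\ref{lem:fibre}(b) and the bounds $\ell\hb/(8\nu)\leq m_0\leq\ell\hb/(4\nu)$ then give
\begin{equation}\label{eq:E0}
E_0\leq\ell Dh(\alpha)-\frac{\ell\hb}{8\nu}\Big((D_1-D_0)+(D_1-D/\nu)\Big).
\end{equation}

\medskip\noindent{\bf First case: $\alpha<0.8\delta$ or $\theta\leq1/(16b)$.} We claim that
\begin{equation}\label{eq:claim}
E_0\leq\ell D\hb\Big(1+3\varphi-\frac1{40\nu^2}\Big).
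\end{equation}
In all cases $E_0\leq\ell\,\Ent(X_1)+\ell D\hb/(4\nu^2)$. There are three possibilities.
\begin{itemize}
\item If $\alpha<0.8\delta$, then $\Ent(X_1)\leq Dh(\alpha)\leq0.9D\hb$, and \eqref{eq:claim} follows.
\item If $\alpha\geq0.8\delta$ and $D_1\geq1.2D/\nu$, then \eqref{eq:claim} follows from \eqref{eq:alpha} and \eqref{eq:E0}.
\item If $\alpha\geq0.8\delta$ and $D_1<1.2D/\nu$, then $U$ satisfies \eqref{eq:hyp} by Lemma~\ref{lem:fibre}(a). Now \eqref{eq:claim} follows from Lemma~\ref{lem:stable} and \eqref{eq:alpha}, because $\nu\geq3^{16}$.
\end{itemize}

For the rest of the word a crude count is enough. Each short block is the sum of a word of even weight and a constant word. The even parts range over a space of dimension $\sum_i(y_i-\iota)$. Every nonzero character lies in the same number of the subspaces $S_i$ constructed in Lemma~\ref{lem:subspaces}, so
$$\sum_i(y_i-\iota)=t(u-1)\frac{D_0-\iota}{3^s-1}\leq tu\theta_0\leq2\varphi\nu\ell D.$$
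If $\iota=0$, the constant parts and the tail vanish. If $\iota=1$, then once the even parts are known, each short block is one of two complementary words. The heavier one occurs in at most $2w/u\leq t/500$ blocks. So the constant parts and the tail contribute at most $th(1/500)+f\leq m_1+f$ to the entropy.

Combining these bounds with \eqref{eq:rU}, \eqref{eq:rlong}, \eqref{eq:claim} and \eqref{eq:small}, we get
\begin{align*}
\Ent(X)-r(U)&\leq E_0+2\varphi\nu\ell D-\theta(r-m_1-f)\\
&\leq\ell D\Big(5\varphi\nu-\frac\hb{40\nu^2}\Big)\leq-\frac{\ell\hb}{80\nu^2}\,D.
\end{align*}
By \eqref{eq:sizes} this implies \eqref{eq:goal}.

\medskip\noindent{\bf Second case: $\alpha\geq0.8\delta$ and $\theta>1/(16b)$.} By \eqref{eq:sizes}, $\theta u\delta^3$ now tends to infinity with $n$, uniformly in $U$ and $\delta$. Let
$$L(x)=x\log\frac1\delta+(1-x)\log\frac1{1-\delta}$$
be the tangent to $h$ at $\delta$, and let $\Delta(x)=L(x)-h(x)$. This is a relative entropy, so it is at least $(\sqrt x-\sqrt\delta)^2$. With $\omega=10^{-3}$ we also have
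\begin{equation}\label{eq:omega}
(h(x)-\hb)^2\leq\omega\,\Delta(x)\qquad(0\leq x\leq1).
\end{equation}
Indeed, the derivative of $h$ with respect to $\sqrt x$ tends to $0$ with $x$. This proves \eqref{eq:omega} when $x$ and $\delta$ are at most some absolute constant $x_0$. For $x>x_0$ we have $\Delta(x)\geq x_0\log(1/\delta)-1\geq1/\omega$, since $C_0$ is large.

As $L$ is affine and increasing, the values of $L$ at the densities of the $n$ coordinates of $X$ add up to at most $n\hb\leq r+3\log n$. A coordinate of the tail, of density $x$, satisfies $h(x)-\theta L(x)\leq\iota(1-\theta)$. So \eqref{eq:rU} and the subadditivity of entropy give
\begin{equation}\label{eq:split}
\begin{split}
\Ent(X)-r(U)\leq{}&\big(E_0-\ell DL(\alpha)\big)+\sum_{i=1}^tE_i\\
&+\iota(1-\theta)f-(m_1+f)(\iota-\theta)+3\log n,
\end{split}
\end{equation}
where $E_i=\Ent(X_{\ell+i})-\theta uL(\alpha_i)$. Put $\xi=|\theta_0-\theta|$, so that $|D_0-D/\nu|=g\xi/\nu$. By \eqref{eq:E0} and \eqref{eq:small},
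\begin{equation}\label{eq:long}
E_0-\ell DL(\alpha)\leq-\frac{\ell g\hb\,\xi}{8\nu^2}\leq-tu\nu\xi.
\end{equation}

For the short blocks, Lemma~\ref{lem:basic}(b), inequality \eqref{eq:omega} and the inequality of arithmetic and geometric means give
\begin{align*}
E_i&\leq y_ih(\alpha_i)-\theta uL(\alpha_i)\\
&=(y_i-\theta u)\hb+(y_i-\theta u)(h(\alpha_i)-\hb)-\theta u\Delta(\alpha_i)\\
&\leq(y_i-\theta u)\hb+\frac{\omega(y_i-\theta u)^2}{2\theta u}-\frac{\theta u}2\Delta(\alpha_i).
\end{align*}
We deduce that
\begin{equation}\label{eq:Ei}
E_i\leq(y_i-\theta u)\hb+\frac{\omega(y_i-\theta u)^2}{\theta u}-\frac{1-\iota}2.
\end{equation}
This is clear if $\iota=1$. If $\iota=0$, we gain the extra $1/2$ in one of three ways.
\begin{itemize}
\item If $y_i\leq\theta u/2$, then $\omega(y_i-\theta u)^2/(2\theta u)\geq\omega\theta u/8\geq1/2$.
\item If $\alpha_i\notin[\delta/2,2\delta]$, then $\theta u\Delta(\alpha_i)/2\geq\theta u\delta/25\geq1/2$.
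\item Otherwise $y_i>\theta u/2>\alpha_i^{-3}$, and all words of $e_{G_i}U$ have even weight. We may then use Lemma~\ref{lem:even} in place of Lemma~\ref{lem:basic}(b).
\end{itemize}

Put $\zeta=|\iota-\theta|$. We have $|\iota-\theta_0|\leq\zeta+\xi$ and $\theta_0(1-\theta_0)\leq\theta(1-\theta)+\xi$, and also $\theta u\geq1$ and $\xi\leq\nu\theta$. Hence Lemma~\ref{lem:subspaces} gives $\frac1t\sum_i(y_i-\theta u)\leq\zeta+2u\xi$ and
\begin{align*}
\frac1t\sum_i\frac{(y_i-\theta u)^2}{\theta u}&\leq\frac{12u\theta(1-\theta)+12u\xi+2\zeta+2\xi+2u^2\xi^2}{\theta u}\\
&\leq12(1-\theta)+2\zeta+(14+2\nu)u\xi.
\end{align*}
Summing \eqref{eq:Ei}, we obtain
$$\sum_{i=1}^tE_i\leq0.02\,t\max(\zeta,1-\theta)+tu\nu\xi-\frac{1-\iota}2\,t.$$
Insert this and \eqref{eq:long} into \eqref{eq:split}. The terms in $\xi$ cancel, and \eqref{eq:facts} gives
$$\Ent(X)-r(U)-3\log n\leq\begin{cases}(0.02+0.02-0.2)(1-\theta)t&\text{if }\iota=1,\\(0.02-0.5+0.21)t&\text{if }\iota=0.\end{cases}$$
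In both cases
$$\Ent(X)-r(U)\leq-\frac t{10g}(g-D)+3\log n.$$
By \eqref{eq:sizes}, $t/g$ is at least a fixed positive power of $n$. This proves \eqref{eq:goal} and Proposition~\ref{prop:types}.\qed

\section{Comments}\label{sec:comments}

We made no attempt to optimize the constants, and the values of $\delta_0$ given by the proof are far too small to be of practical interest. For a fixed small relative distance $\delta$, the exponent in Theorem~\ref{th:main} is $2-O(1/\log\log(1/\delta))$. We do not obtain $n^{2-o(1)}$ at any fixed $\delta$, and we prove nothing for $\delta$ close to $1/2$.

Some restriction on $\delta$ is built into the construction. For the last check to remove more than $\ell$ orbits with independent parity vectors, the $G$-invariant codewords must form a space of dimension greater than $\ell$. One of them is then nonzero and vanishes on the long blocks, so we need $tu+f>w$. On the other hand, \eqref{eq:small} asks for $tu$ to be small compared with the redundancy $nh(\delta)$. The two demands are compatible only when $h(\delta)/\delta$ is large.

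The exponent $2$ is the limit of the method. The gain is the product of the order of the group and the size of a linearly independent set of parity vectors, and both are at most $n$. It is natural to ask whether linear codes can gain a factor of order $n^2$ at every relative distance below $1/2$, which would be the exact counterpart of Klartag's theorem.

\end{document}
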